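\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks[4]

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\def\PIC{\textsc{pic}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Dead on: Exactly pivotal variable selection in high-dimensional Cox models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The square-root partial likelihood of van Cutsem and Sardy makes the penalty level of Cox's model asymptotically pivotal when $\log p=o(\log n)$ and censoring does not depend on the covariates. We show that their criterion needs both conditions, and we construct one that needs neither. Its zero-thresholding statistic has exactly the law of a known Gaussian maximum, for every $n$ and $p$, every baseline hazard and every non-informative censoring mechanism. On every data set, its randomized penalty is close with high probability to the Gaussian quantile given by the observed information. For bounded covariates, the difference is negligible against the universal threshold whenever $\log p=o(n)$, and no exact calibration can extend this range.
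\end{abstract}

\section{Introduction}
\subsection{Setting}
A survival study follows $n$ subjects until an event occurs or observation stops. Subject $i$ has an event time $T_i$, a censoring time $C_i$ and a covariate vector $\bx_i\in\mathbb R^p$. One records $Y_i=\min(T_i,C_i)$ and $\Delta_i=\mathbf 1\{T_i\le C_i\}$, with realizations $y_i$ and $\delta_i$. The design $X$, with rows $\bx_i^\T$, is fixed and nonzero, and $d=\sum_i\delta_i$ is the number of events.

The aim is to find the covariates that affect survival while controlling the probability of reporting one that does not. Two features of such studies make this control difficult. In genomics, $p$ is far larger than $n$. In most cohorts, the chance of leaving the study depends on the covariates in an unknown way. We look for a calibration of the penalty that is unaffected by either feature.

\subsection{The Cox model and its score}
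In the model of \citet{Cox1972}, the hazard of subject $i$ is a common baseline hazard multiplied by $w_i=\exp(\bx_i^\T\bbeta)$. Let $R(t)=\{i:y_i\ge t\}$ be the risk set at time $t$. The loss is the normalized minus-log-partial likelihood
\[
l_n(\bbeta)=-\frac1n\sum_{i=1}^n\delta_i\Bigl(\log w_i-\log\sum_{j\in R(y_i)}w_j\Bigr).
\]
For a nonempty set $R$ of subjects, let $P_R$ be the law on $R$ with masses proportional to $w_i$. Let $m(R)$ and $v(R)$ be the mean and the covariance matrix of $\bx_I$ for $I\sim P_R$, with $v(\emptyset)=0$. The score and the observed information are
\begin{align*}
U(\bbeta)&=-n\nabla l_n(\bbeta)=\sum_{i}\delta_i\bigl[\bx_i-m\{R(y_i)\}\bigr],\\
V(\bbeta)&=n\nabla^2l_n(\bbeta)=\sum_i\delta_i\,v\{R(y_i)\}.
\end{align*}

\subsection{Penalty calibration for survival analysis}
A penalized fit such as the lasso \citep{Tibshirani1997} returns the empty model once its penalty exceeds a function of the data, the zero-thresholding function. Setting the penalty at a null quantile of this function controls false selection \citep{Giacobino2017}. The pivotal information criterion (\PIC) of \citet{Sardy2026}, which generalizes the square-root lasso \citep{Belloni2011}, transforms the loss so that this quantile is free of nuisance parameters.

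For Cox's model, \citet{vanCutsem2025} use the loss $l_n^{1/2}$, whose zero-thresholding statistic is $\Lambda^{\rm sq}=\|\nabla l_n(\bz)\|_\infty/\{2l_n(\bz)^{1/2}\}$. Let $Z\sim\cN(\bz,\Sigma_X)$ with $\Sigma_X=X^\T X/n$. Their Theorem~1 states that, under $H_0:\bbeta=\bz$,
\begin{multline}\label{eq:old}
\sup_t\Bigl|\pr\bigl[2\{n(\log n-1)\}^{1/2}\Lambda^{\rm sq}\le t\bigr]-\pr(\|Z\|_\infty\le t)\Bigr|\\
\le\{4|\kappa|+o(1)\}\frac{\log(2p)}{\log n}+o(1).
\end{multline}
Here $\kappa=1+E[\log\{1-F_Y(Y)\}\mid\Delta=1]$ measures the timing of censoring, and $F_Y$ is the distribution function of $Y$. The result assumes identically distributed censoring times, a bounded baseline hazard and a positive fraction of subjects at risk when the study ends. Unless $\kappa=0$, the bound does not vanish even for $p=n$. Three other approaches are relevant.

The first permutes the responses \citep{Sabourin2015}. It has the right level in any dimension when the subjects are exchangeable, which again excludes covariate-dependent censoring. The two-sample versions for unequal censoring rely on asymptotics or on estimated distributions \citep{Neuhaus1993,Heinze2003}.

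The second treats the score as Gaussian with an estimated covariance \citep{CCK2013,LedererVogt2021}. The reach of such approximations is now known. For bounded independent sums \citep{CCKK2026} and for bounded martingales with deterministic quadratic variation \citep{SuSun2026}, the worst-case error over rectangles vanishes if and only if $\log p=o(n^{1/3})$.

The third uses martingales to obtain finite-sample guarantees. The log-rank test of \citet{terSchure2024} is valid at every sample size, but it is designed for continuous monitoring and is conservative at a fixed horizon. Closest in spirit to our work, \citet{MartinezRamdas2026} obtain valid and asymptotically efficient inference for a bounded scalar mean by tracking the conditional probability of a Gaussian rejection event. The reading of Lindeberg's method as a betting strategy is due to \citet{ShaferVovk2001}.

Our contributions are the following. First, we construct a criterion for which the analogue of the left-hand side of~\eqref{eq:old} is zero, for all $n$ and $p$ and under covariate-dependent censoring. Second, we prove on every data set that exactness leaves the penalty unchanged to first order when $\log p=o(n)$, and we show that this range is optimal. Third, we find the limiting level of the square-root criterion, which shows that the restrictions in~\eqref{eq:old} belong to the criterion and not to its analysis. Finally, we extend the calibration to nonzero coefficients.

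\subsection{Notation and censoring mechanisms}
For a covariance matrix $V$, let $q_\alpha(V)$ be the upper $\alpha$-quantile of the sup-norm of a $\cN(\bz,V)$ vector. We put $L=\log(2pn)$ and $\ell=\log(n/L)$. The true coefficient vector is $\bbeta^*$, with support $\cS$. The nuisance parameter $\vartheta$ gathers the cumulative baseline hazard $\mathcal H$ and the $n$ laws of $C_1,\ldots,C_n$. These laws are unrelated to each other, so that administrative censoring, staggered entry, early withdrawal and dropout driven by any function of the covariates are all covered.

\section{Exact PIC for Cox's model}
We transform the penalty level instead of the loss, and consider
\begin{equation}\label{eq:PIC}
{\rm PIC}=l_n(\bbeta)+\psi(\lambda)\,C(\bbeta),
\end{equation}
where $\psi$ is an increasing function built from the data. The square root has an effect of the same kind, since Proposition~2 of \citet{vanCutsem2025} shows that it amounts to a data-dependent change of the lasso penalty. The complexity measure belongs to the class $\mathcal C_{\ell_1}$ of \citet{Sardy2026}, of which we use only the property $C(\bbeta)=\|\bbeta\|_1\{1+o(1)\}$ as $\bbeta\to\bz$.

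\subsection{Event-by-event calibration}\label{sct:construction}
Under arbitrary censoring the law of the score is unknown, but at each event the law of the failing subject given the risk set is known. We use this fact in three steps. Fix a vector $\bbeta$, a fraction $\pi\in(0,1)$ and a number $b>0$.

\textit{Forecasting the information.} Assign each subject to a pilot set $\cP$ with probability $\pi$, independently of the other subjects and of the data. The remaining subjects form the main sample. At its $k$th event, let $I_k$ be the failing subject and $R_k$ the set of main subjects at risk. For $k=1,\ldots,n$, put
\[
\xi_k=\bx_{I_k}-m(R_k),\qquad v_k=v(R_k),\qquad S_k=\xi_1+\cdots+\xi_k,
\]
with $S_0=\bz$. Let $\xi_k^*=\bx_I-m(R_k)$ for a fresh draw $I\sim P_{R_k}$. If there is no $k$th main event, then $\xi_k$, $\xi_k^*$ and $v_k$ are zero.

We forecast $v_k$ by $\hat v_k=v(R)$, where $R$ is the set of pilot subjects at risk at the $\lceil k\pi/(1-\pi)\rceil$th pilot event; $\hat v_k=0$ if there is no such event. Let $G_k\sim\cN(\bz,\hat v_k)$ be independent, and put $G_{>k}=G_{k+1}+\cdots+G_n$.

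\textit{Smoothing the maximum.} Let $\zeta$ be an independent standard logistic variable. For $z\in\mathbb R^p$ and a random vector $A$, define
\[
f(z)=\frac1b\log\sum_{j=1}^p\bigl(e^{bz_j}+e^{-bz_j}\bigr),\qquad F_A(u)=\pr\{f(A)+\zeta/b\le u\}.
\]
Each $F_A$ is a continuous increasing bijection from $\mathbb R$ to $(0,1)$. This is the logistic smoothing of \citet{McFadden1989}, also used by \citet{CCKK2026}.

\textit{Moving the threshold.} For $\alpha\in(0,1)$, define $\tau_0,\ldots,\tau_n$ by
\begin{equation}\label{eq:rec}
F_{G_{>0}}(\tau_0)=1-\alpha,\qquad
F_{S_{k-1}+\xi_k^*+G_{>k}}(\tau_k)=F_{S_{k-1}+G_{>k-1}}(\tau_{k-1}).
\end{equation}
In these distribution functions the data and $\cP$ are held fixed. Step $k$ replaces a Gaussian forecast by the true law of the next increment, and moves the threshold so that the chance of crossing it stays the same. This is the conditional rejection principle of adaptive trials \citep{Brannath2002,MullerSchafer2004}, applied at every event. The calibrated threshold for the full score is
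\begin{equation}\label{eq:qhat}
\hat q_\alpha(\bbeta)=\|U(\bbeta)\|_\infty+\frac{\tau_n-f(S_n)-\zeta/b}{1-\pi},
\end{equation}
in which $\|U(\bbeta)\|_\infty$ and $f(S_n)/(1-\pi)$ nearly cancel. The map $\alpha\mapsto\hat q_\alpha(\bbeta)$ is a decreasing bijection from $(0,1)$ to $\mathbb R$. The relations
\begin{equation}\label{eq:psi}
\lambda_\alpha^{\rm PDB}=n^{-1/2}q_\alpha(\Sigma_X),\qquad
\psi(\lambda_\alpha^{\rm PDB})=\hat q_\alpha(\bz)/n\qquad(0<\alpha<1)
\end{equation}
therefore define the pivotal detection boundary $\lambda_\alpha^{\rm PDB}$ and an increasing bijection $\psi:(0,\infty)\to\mathbb R$.

\subsection{Zero-thresholding function and exact pivotality}
We use three conditions. Exactness requires only the first. The third is the growth condition of \citet{vanCutsem2025} and does not enter the theorem.

\begin{assumption}\label{as1}
The variables $T_1,\ldots,T_n,C_1,\ldots,C_n$ are independent, and $\pr(T_i>t)=\exp\{-\mathcal H(t)\exp(\bx_i^\T\bbeta^*)\}$ for a continuous cumulative hazard $\mathcal H$. Each $C_i$ has an arbitrary law on $[0,\infty]$.
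\end{assumption}

\begin{assumption}\label{as2}
For some $B\ge1$, $|x_{ij}|\le B$ and $\sum_ix_{ij}^2\le n$ for all $i$ and $j$, and $n\ge8B^4L$. The calibration uses $\pi=(B^4L/n)^{1/3}$ and $b=\pi/B^2$.
\end{assumption}

\begin{assumption}\label{as3}
For some $\nu>0$, $B^4L^7=O(n^{1-\nu})$.
\end{assumption}

The accuracy of the calibration is measured by
\[
\eps_n=(nL)^{1/2}\Bigl(\frac{B^4L}{n}\Bigr)^{1/6}\log\frac nL .
\]

\begin{theorem}\label{thm:main}
Consider the criterion~\eqref{eq:PIC} with $\psi$ given by~\eqref{eq:psi} and $C\in\mathcal C_{\ell_1}$. Then:
\begin{enumerate}
\item[\rm(i)] The zero-thresholding function is $\Lambda=\psi^{-1}\{\|\nabla l_n(\bz)\|_\infty\}$: the origin is a local minimizer for $\lambda>\Lambda$, and it is not one for $\lambda<\Lambda$.
\item[\rm(ii)] Under assumption~{\rm\ref{as1}}, for all $n$, $p$, $X$, $\pi$, $b$, $\vartheta$, $\bbeta^*$ and $\alpha$,
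\begin{equation}\label{eq:exact}
\pr\bigl\{\|U(\bbeta^*)\|_\infty>\hat q_\alpha(\bbeta^*)\bigr\}=\alpha .
\end{equation}
In particular, under $H_0:\bbeta^*=\bz$,
\begin{equation}\label{eq:pivot}
\pr(n^{1/2}\Lambda\le t)=\pr(\|Z\|_\infty\le t)\qquad(t\in\mathbb R).
\end{equation}
\item[\rm(iii)] Under assumption~{\rm\ref{as2}}, fix any data set without tied event times and any $\bbeta$ with $\|X\bbeta\|_\infty\le K$. With probability at least $1-n^{-3}$ over $(\cP,\zeta)$,
\begin{equation}\label{eq:close}
\sup_{1/n\le\alpha\le1-1/n}\bigl|\hat q_\alpha(\bbeta)-q_\alpha\{V(\bbeta)\}\bigr|\le c_K\,\eps_n ,
\end{equation}
where $c_K$ depends on $K$ only.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:1}. Parts (ii) and (iii) must be read together, because a rule that ignores the data can also be exact. Part~(iii) says that our penalty is close to the one obtained by treating the score as Gaussian with the observed information as covariance. It involves no model for the data, so it holds under the null, under alternatives and under misspecification, whatever the correlation between covariates. Its key is Lemma~\ref{lem:swap}: after logistic smoothing, replacing a bounded increment by a Gaussian one moves every quantile by a small amount, however far in the tail.

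For bounded $B$, the error $\eps_n$ is of smaller order than the universal threshold $(n\log2p)^{1/2}$ whenever $\log p=o(n)$. This includes the range $n^{1/3}\ll\log p\ll n$, in which Gaussian approximation over rectangles fails in general. No exact calibration can go further.

\begin{proposition}\label{prop:range}
Fix $\alpha\in(0,1)$ and $\gamma\in(0,1]$, and let $p=2^{\lfloor\gamma n\rfloor}$. There are designs with $|x_{ij}|\le1$ and null laws satisfying assumption~{\rm\ref{as1}} with the following property. Every possibly randomized threshold $\hat q$ with $\pr\{\|U(\bz)\|_\infty>\hat q\}=\alpha$ satisfies
\[
\liminf_{n\to\infty}\pr\bigl[q_\alpha\{V(\bz)\}-\hat q\ge0.05\,(\gamma nL)^{1/2}\bigr]\ge\alpha .
\]
\end{proposition}

All propositions are proved in Appendix~\ref{app:2}.

\begin{remark}
Randomization is unavoidable in~\eqref{eq:exact}, since the data are deterministic when every $C_i$ is zero. A negative value of $\psi(\lambda)$ can be replaced by zero. This affects part~(i) only when the score vanishes, and can only lower the level.
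\end{remark}

\begin{remark}
The proof of part~(ii) does not use the normality of the forecasts. Exactness therefore persists if the laws of the $G_{>k}$ in~\eqref{eq:rec} are replaced by the empirical laws of any number of simulated paths. Part~(iii) is proved for exact integration.
\end{remark}

\subsection{Comparison with the oracle and with the square root}
An oracle who knows $\vartheta$ would use the upper $\alpha$-quantile $q_\alpha^\vartheta$ of $\|U(\bbeta^*)\|_\infty$. Our threshold matches it, although the $n$ censoring laws cannot be estimated.

\begin{proposition}\label{prop:oracle}
Let assumptions~{\rm\ref{as1}} and~{\rm\ref{as2}} hold, with $\|X\bbeta^*\|_\infty\le K$ and $2/n\le\alpha\le1-2/n$.
\begin{enumerate}
\item[\rm(i)] With probability at least $1-3n^{-3}$, $|\hat q_\alpha(\bbeta^*)-q_\alpha^\vartheta|\le c_K\eps_n$.
\item[\rm(ii)] Suppose that $\min_jV_{jj}(\bbeta^*)\ge\sigma^2n$ with probability at least $1/2$, for some $\sigma>0$. The probability that $\|U(\bbeta^*)\|_\infty$ exceeds exactly one of $\hat q_\alpha(\bbeta^*)$ and $q_\alpha^\vartheta$ is then at most $c_{K,\sigma}\rho_n$, where $\rho_n=(B^4L^7/n)^{1/6}\ell$.
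\item[\rm(iii)] Suppose that $\bbeta^*=\bz$, $\sum_i\bx_i=\bz$ and the $C_i$ are identically distributed. With probability at least $1-3n^{-3}$, $|\hat q_\alpha(\bz)-d^{1/2}q_\alpha(\Sigma_X)|\le c\,\eps_n$, for an absolute constant $c$.
\end{enumerate}
\end{proposition}

Under assumption~\ref{as3}, $\rho_n$ decreases like a power of $n$, so that the exact rule and the oracle asymptotically take the same decision. Part~(iii) identifies $\psi$ in the null model of \citet{vanCutsem2025}: to first order, it is multiplication by $(d/n)^{1/2}$. The square root replaces $d/n$ by $l_n(\bz)/(\log n-1)$, and the next result gives the consequence.

\begin{proposition}\label{prop:sqrt}
Fix $\alpha\in(0,1)$, and let $\alpha_n^{\rm sq}$ be the null probability that $2\{n(\log n-1)\}^{1/2}\Lambda^{\rm sq}>q_\alpha(\Sigma_X)$.
\begin{enumerate}
\item[\rm(i)] Let assumptions~{\rm1--3} of \citet{vanCutsem2025} hold for a fixed law of $(T,C)$ with $\pr(\Delta=1)>0$ and $\kappa\ne0$. If $\log p/\log n\to\gamma\in(0,\infty]$ and $(\log p)^2\max_{j\ne k}|(\Sigma_X)_{jk}|\to0$, then
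\[
\alpha_n^{\rm sq}\to1-(1-\alpha)^{\exp(-\gamma\kappa)}.
\]
For $\gamma=\infty$, the limit is $1$ if $\kappa<0$ and $0$ if $\kappa>0$.
\item[\rm(ii)] There are a bounded standardized design with $p=1$ and a covariate-dependent censoring mechanism for which $\alpha_n^{\rm sq}\to\pr\{2^{1/2}|Z|>q_\alpha(1)\}$. This limit is about $0.17$ for $\alpha=0.05$.
\end{enumerate}
\end{proposition}

Independent balanced sign columns satisfy the correlation condition of part~(i) with probability tending to one. For such designs, under early censoring and with $p$ growing faster than every power of $n$, the square-root criterion selects a noise covariate with probability tending to one. The criterion~\eqref{eq:PIC} rejects the empty model with probability $\alpha$.

\subsection{Calibration under alternatives}
\textit{Confidence sets and power.} By~\eqref{eq:exact}, the set $\{\bbeta:\|U(\bbeta)\|_\infty\le\hat q_\alpha(\bbeta)\}$ has coverage exactly $1-\alpha$, without any sparsity condition. By~\eqref{eq:close}, under any alternative and outside an event of probability $n^{-3}$, the empty model is rejected as soon as $\|U(\bz)\|_\infty>q_\alpha\{V(\bz)\}+c\,\eps_n$.

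\textit{False inclusions.} Once the signal is fitted, the square root lowers the threshold faced by noise covariates, as \citet[Section~2.3]{vanCutsem2025} explain heuristically. Our threshold can be recomputed at the fitted coefficients, and it then keeps its level at the true model. Let $\tilde\bbeta$ minimize $l_n$ among the vectors supported on $\cS$.

\begin{proposition}\label{prop:alt}
Let assumptions~{\rm\ref{as1}--\ref{as3}} hold, with $|\cS|\le n^{o(1)}$ and $\|X\bbeta^*\|_\infty\le K$, and let $\alpha$, $K$ and $\sigma>0$ be fixed. Suppose that, with probability tending to one, the diagonal entries of $V(\bbeta^*)$ and the eigenvalues of its $\cS\times\cS$ block are at least $\sigma^2n$. Then, with probability at least $1-\alpha-o(1)$, $\tilde\bbeta$ exists and
\[
\|U(\tilde\bbeta)\|_\infty<\hat q_\alpha(\tilde\bbeta).
\]
Suppose also that $\min_{j\in\cS}|\beta_j^*|\ge n^{\eta}(L/n)^{1/2}$ for some $\eta>0$. Then, with probability at least $1-\alpha-o(1)$, $\tilde\bbeta$ has support $\cS$ and is a local minimizer of $l_n$ plus the SCAD penalty \citep{FanLi2001} at level $\hat q_\alpha(\tilde\bbeta)/n$.
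\end{proposition}

Like the oracle property of \citet{Bradic2011}, this concerns one local minimizer and not the output of a particular algorithm. Here the penalty is fully specified by $\alpha$.

\section{Conclusions}
The penalty of Cox's model can be made exactly pivotal in any dimension and under any non-informative censoring. For bounded covariates, the correction that achieves this is negligible against the universal threshold throughout the range $\log p=o(n)$.

Our results are theoretical. The constants are not optimized, the pilot set is a sizeable part of a moderate sample, and we report no simulations. The range $\log p=o(n)$ is optimal, but we do not claim the same for the exponent $1/6$ in $\eps_n$ or for the exponent $7$ in $\rho_n$. The bounds of \citet{CCKK2026} and \citet{SuSun2026} suggest that both can be improved.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:1}
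In the appendices, $\|\cdot\|$ is the largest absolute entry of a vector or matrix. The symbols $\lesssim$, $O(\cdot)$ and $c$ involve constants that depend on $K$ only, unless stated otherwise.

\textit{Part (i).} As $\bbeta\to\bz$, the criterion minus its value at the origin is
\[
\nabla l_n(\bz)^\T\bbeta+\psi(\lambda)\|\bbeta\|_1+o(\|\bbeta\|_1).
\]
If $\psi(\lambda)>\|\nabla l_n(\bz)\|$, this is positive for all small $\bbeta\neq\bz$. If $\psi(\lambda)<\|\nabla l_n(\bz)\|$, it is negative along a coordinate half-axis. Since $\psi$ is increasing, the claim follows.

\medskip
\textit{Part (ii).} Take $\bbeta=\bbeta^*$. Let $\mathcal F_0$ be generated by $\cP$, the pilot data and all the censoring times. Let $t_k$ be the time of the $k$th main event, with $t_k=\infty$ and $I_k=0$ if there is none. Let $\mathcal F_k$ be generated by $\mathcal F_0$ and $(t_l,I_l)_{l\le k}$.

Given $\mathcal F_0$, the first $k$ main events occur at $t_1<\cdots<t_k$ and to the distinct main subjects $i_1,\ldots,i_k$ with probability element
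\[
\prod_{l\le k}w_{i_l}\mathbf 1\{t_l\le C_{i_l}\}\,\mathcal H({\rm d}t_l)\;
\exp\Bigl\{-\sum_{l<k}w_{i_l}\mathcal H(t_l)-\sum_{j}w_j\mathcal H(t_k\wedge C_j)\Bigr\},
\]
where $j$ runs over the main subjects other than $i_1,\ldots,i_{k-1}$. This depends on $i_k$ only through $w_{i_k}\mathbf 1\{t_k\le C_{i_k}\}$. Moreover, $R_k$ consists of those $j$ with $C_j\ge t_k$, so it is determined by $\mathcal F_{k-1}$ and $t_k$. Hence $I_k\sim P_{R_k}$ given $\mathcal F_{k-1}$ and $t_k<\infty$, which is the classical property behind the partial likelihood.

Thus, given $\mathcal F_{k-1}$ and $t_k$, the threshold $\tau_k$ is fixed and $\xi_k$ has the law of $\xi_k^*$. This also holds when $t_k=\infty$. For $M_k=F_{S_k+G_{>k}}(\tau_k)$, equation~\eqref{eq:rec} gives
\[
E(M_k\mid\mathcal F_{k-1},t_k)=F_{S_{k-1}+\xi_k^*+G_{>k}}(\tau_k)=M_{k-1}.
\]
Now $M_0=1-\alpha$ and $M_n=\pr\{f(S_n)+\zeta/b\le\tau_n\mid\mathcal F_n\}$. By~\eqref{eq:qhat}, the event in braces is $\{\|U(\bbeta^*)\|\le\hat q_\alpha(\bbeta^*)\}$, which proves~\eqref{eq:exact}. Under $H_0$, \eqref{eq:psi} then gives $\pr\{n^{1/2}\Lambda>q_\alpha(\Sigma_X)\}=\alpha$ for every $\alpha$, which is~\eqref{eq:pivot}.

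\medskip
\textit{Part (iii).} Under assumption~\ref{as2}, $\pi\le1/2$, $\ell\ge2$, $\log B\le\ell$ and
\begin{equation}\label{eq:units}
bB\le\pi,\qquad LB\le L/b=bn\pi=(nL\pi)^{1/2}=\eps_n/\ell .
\end{equation}
The function $f$ is $1$-Lipschitz for $\|\cdot\|$, and
\begin{equation}\label{eq:soft}
\|z\|\le f(z)\le\|z\|+\log(2p)/b .
\end{equation}
For random vectors $A$ and $A'$, let $D(A,A')=\sup_{0<t<1}|F_A^{-1}(t)-F_{A'}^{-1}(t)|$. The first lemma uses Slepian interpolation and the local stability of softmax derivatives, as in \citet{CCK2013}. Its additional ingredient is that all errors are bounded by a multiple of the density.

\begin{lemma}\label{lem:swap}
Let $b>0$. Let $A$, $\xi$, $G\sim\cN(\bz,v)$ and $G'\sim\cN(\bz,v')$ be independent, where $A$ is arbitrary and $\xi$ is centred with covariance $v$. Then
\begin{enumerate}
\item[\rm(a)] $D(A+G,A+G')\le\tfrac32\,b\,\|v-v'\|$;
\item[\rm(b)] if $\|\xi\|\le a\le1/b$, then $D(A+\xi,A+G)\le13e^8\,b^2a\,\|v\|$.
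\end{enumerate}
\end{lemma}

\begin{proof}
We have $F_A(u)=Eh(u,A)$ with $h(u,z)=[1+e^{b\{f(z)-u\}}]^{-1}$. Put $g=\partial_uh=bh(1-h)$.

Regard $h$ first as the function $\{1+\sum_{j\le2p}e^{b(z_j-u)}\}^{-1}$ of $2p$ free variables, and let $\mu_j=he^{b(z_j-u)}$. Then
\[
\sum_j\mu_j=1-h,\qquad\partial_jh=-bh\mu_j,\qquad\partial_k\mu_j=b\mu_j(\mathbf 1_{j=k}-\mu_k),
\]
so that $\partial_{jk}h=b^2h\mu_j(2\mu_k-\mathbf 1_{j=k})$ and $|\partial_{jkl}h|\le J_{jkl}$, where
\[
J_{jkl}=b^3h\mu_j\bigl\{2\mu_k(\mathbf 1_{j=l}+\mathbf 1_{k=l}+3\mu_l)+\mathbf 1_{j=k}(\mathbf 1_{j=l}+2\mu_l)\bigr\}.
\]
When $z$ moves by at most $1/b$ in sup-norm, $h$ and $g$ change by a factor of at most $e$, and $\mu_j$ by a factor of at most $e^2$. Therefore, for $\|z'-z\|\le1/b$,
\begin{equation}\label{eq:der}
\sum_{j,k}|\partial_{jk}h|\le3bg,\qquad\sum_{j,k,l}J_{jkl}\le13b^2g,\qquad|\partial_{jkl}h(u,z')|\le e^7J_{jkl}(u,z).
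\end{equation}
Setting $z_{p+j}=-z_j$ and adding up the corresponding terms $J_{jkl}$ preserves~\eqref{eq:der}.

Suppose that an interpolation $H(t,u)$, $0\le t\le1$, between two of the functions $F_A$ satisfies $|\partial_tH|\le\omega\,\partial_uH$ for $0<t<1$. Then $H(t,u+\omega t)$ is nondecreasing in $t$, and $H(t,u-\omega t)$ is nonincreasing. Hence $H(1,u-\omega)\le H(0,u)\le H(1,u+\omega)$, and all quantiles differ by at most $\omega$.

For (a), take $H=Eh\{u,A+t^{1/2}G+(1-t)^{1/2}G'\}$. Gaussian integration by parts gives $\partial_tH=\frac12\sum_{j,k}(v-v')_{jk}E\partial_{jk}h$. By~\eqref{eq:der}, $|\partial_tH|\le\frac32b\|v-v'\|\partial_uH$.

For (b), let $A_t=A+(1-t)^{1/2}G$ and $H=Eh(u,A_t+t^{1/2}\xi)$. Then
\[
\partial_tH=\frac1{2t^{1/2}}\sum_jE\bigl\{\xi_j\,\partial_jh(u,A_t+t^{1/2}\xi)\bigr\}
-\frac12\sum_{j,k}v_{jk}E\partial_{jk}h(u,A_t+t^{1/2}\xi).
\]
Expand $\partial_jh$ to first order and $\partial_{jk}h$ to order zero around $A_t$. The polynomial terms cancel, because $\xi$ is independent of $A_t$, centred and has covariance $v$. Both $E|\xi_j\xi_k\xi_l|$ and $|v_{jk}|E|\xi_l|$ are at most $a\|v\|$. By~\eqref{eq:der} and independence, the two remainders total at most
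\[
e^7a\|v\|\sum_{j,k,l}EJ_{jkl}(u,A_t)\le13e^7b^2a\|v\|\,Eg(u,A_t)\le13e^8b^2a\|v\|\,\partial_uH .\qedhere
\]
\end{proof}

We use the Gaussian isoperimetric inequality \citep{Borell1975} in the following form, where $\Phi$ is the standard normal distribution function. For $\alpha<\alpha'$,
\begin{equation}\label{eq:iso}
q_\alpha(V)-q_{\alpha'}(V)\le\|V\|^{1/2}\{\Phi^{-1}(\alpha')-\Phi^{-1}(\alpha)\}\le\frac{2\|V\|^{1/2}(\alpha'-\alpha)}{\min(\alpha,1-\alpha')}.
\end{equation}

\begin{lemma}\label{lem:gauss}
Under assumption~{\rm\ref{as2}}, let $V$ and $V'$ be covariance matrices with entries bounded by $n^2$, and let $G\sim\cN(\bz,V)$. For $1/n\le\alpha\le1-1/n$,
\[
|F_G^{-1}(1-\alpha)-q_\alpha(V)|\lesssim L/b,\qquad|q_\alpha(V)-q_\alpha(V')|\lesssim L/b+b\|V-V'\| .
\]
\end{lemma}

\begin{proof}
Each tail of $\zeta$ beyond $3L$ has probability at most $n^{-3}$. By~\eqref{eq:soft},
\[
q_{\alpha+n^{-3}}(V)-3L/b\le F_G^{-1}(1-\alpha)\le q_{\alpha-n^{-3}}(V)+4L/b .
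\]
By~\eqref{eq:iso}, both quantiles are within $O(1/n)$ of $q_\alpha(V)$, and $L/b\ge1$. This proves the first bound. The second follows from the first and Lemma~\ref{lem:swap}(a).
\end{proof}

The last lemma shows that the random split represents any fixed data set. Write $U=U(\bbeta)$ and $V=V(\bbeta)$.

\begin{lemma}\label{lem:split}
In the setting of part~{\rm(iii)}, $\|V\|\lesssim n\ell$ and $\sum_k\|v_k\|\lesssim n\ell$. With probability at least $1-n^{-4}$ over $\cP$,
\[
\|S_n-(1-\pi)U\|\lesssim\eps_n,\qquad\Bigl\|\sum_kv_k-V\Bigr\|\lesssim n\pi\ell,\qquad\sum_k\|v_k-\hat v_k\|\lesssim n\pi\ell .
\]
\end{lemma}

\begin{proof}
All weights lie in $[e^{-K},e^K]$. For a set $R$ of size $r\ge1$, both $\|v(R)\|$ and $\|m(R)\|^2$ are therefore at most $\min(B^2,e^{2K}n/r)$, and
\begin{equation}\label{eq:harm}
\sum_{r=1}^n\min(B^2,e^{2K}n/r)\lesssim n(1+\log B)\lesssim n\ell .
\end{equation}
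Successive risk sets have distinct sizes, so the two deterministic bounds follow.

Number the events of the full sample $a=1,\ldots,d$ in chronological order. Let $i_a$ be the failing subject, $\cR_a$ the risk set and $r_a=|\cR_a|\ge d-a+1$. Let $e_i=\mathbf 1\{i\in\cP\}$ and $N=(nL/\pi)^{1/2}$, so that $L\le N\le n$ and $B^2N=n\pi$. By Bernstein's inequality, fixed numbers $z_i$ satisfy
\begin{equation}\label{eq:bern}
\Bigl|\sum_i(e_i-\pi)z_i\Bigr|\lesssim\Bigl(\pi L\sum_iz_i^2\Bigr)^{1/2}+L\max_i|z_i|
\end{equation}
except with probability $e^{-10L}$. We apply~\eqref{eq:bern} below to at most $6np^2$ arrays, all determined by the data, and work on the event that it holds for each of them.

\textit{Risk-set covariances.} Take $z_i$ equal to $w_i$, $w_ix_{ij}$ or $w_ix_{ij}x_{ik}$ on $\cR_a$, and zero elsewhere. If $\pi r_a/L$ exceeds a large constant, the total weights of $\cR_a\cap\cP$ and $\cR_a\setminus\cP$ are at least half their expectations, hence $\gtrsim\pi r_a$. Taking ratios gives
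\begin{equation}\label{eq:cov}
\|v(\cR_a\cap\cP)-v(\cR_a)\|+\|v(\cR_a\setminus\cP)-v(\cR_a)\|\lesssim B^2\Bigl(\frac{L}{\pi r_a}\Bigr)^{1/2}.
\end{equation}
For smaller $r_a$, \eqref{eq:cov} holds because its left-hand side is at most $4B^2$.

\textit{The score.} The difference $S_n-(1-\pi)U$ equals
\[
-\sum_a(e_{i_a}-\pi)\{\bx_{i_a}-m(\cR_a)\}+\sum_{a:\,i_a\notin\cP}\{m(\cR_a)-m(\cR_a\setminus\cP)\}.
\]
By~\eqref{eq:harm} and~\eqref{eq:bern}, the first sum has norm $\lesssim(\pi Ln\ell)^{1/2}+LB$.

For the second, take $z_i=w_i\{x_{ij}-m_j(\cR_a)\}$ on $\cR_a$. These numbers sum to zero, and $\sum_iz_i^2\lesssim n$. If $r_a/L$ exceeds a large constant, the total weight of $\cR_a\setminus\cP$ is $\gtrsim r_a$, so that
\[
\|m(\cR_a)-m(\cR_a\setminus\cP)\|\lesssim\{(\pi Ln)^{1/2}+LB\}/r_a .
\]
The sum of $1/r_a$ over these events is $O(\ell)$. Each of the $O(L)$ other events contributes at most $2B$. The first bound follows from~\eqref{eq:units}.

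\textit{The total information.} The right-hand side of~\eqref{eq:cov} sums over $a$ to $O(B^2N)=O(n\pi)$. Using~\eqref{eq:bern} once more,
\[
\sum_kv_k=\sum_a(1-e_{i_a})v(\cR_a)+O(n\pi)=(1-\pi)V+O(n\pi)
\]
entrywise. Since $\pi\|V\|\lesssim n\pi\ell$, the second bound follows.

\textit{The forecasts.} Add fictitious events $a>d$ with $\cR_a=\emptyset$, each assigned to the pilot independently with probability $\pi$. For $k\le n$, put $u_k=k/(1-\pi)$. Let $a_k$ be the number of the $k$th main event, and $a_k'$ that of the $\lceil\pi u_k\rceil$th pilot event. Then $v_k=v(\cR_{a_k}\setminus\cP)$ and $\hat v_k=v(\cR_{a_k'}\cap\cP)$. We claim that
\begin{equation}\label{eq:index}
|a_k-u_k|\le100N,\qquad|a_k'-u_k|\le100N\qquad(k\le n).
\end{equation}
A violation forces the number of pilot events among the first $\lfloor u_k\pm100N\rfloor\le102n$ events to deviate from its mean by at least $99\pi N$. Since $\pi N^2=nL$, Bernstein's inequality bounds the probability of each such deviation by $e^{-10L}$. The total exceptional probability in this proof is thus at most $(6np^2+4n)e^{-10L}\le n^{-4}$.

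Under~\eqref{eq:index}, $v_k=\hat v_k=0$ when $u_k>d+200N$. The $O(N)$ indices with $|u_k-d|\le200N$ contribute $O(B^2N)$ to $\sum_k\|v_k-\hat v_k\|$. For each remaining $k$, every event $a\le u_k+100N$ has $r_a\ge(d-u_k)/2\ge N$.

For $a<d$, the total variation distance between $P_{\cR_a}$ and $P_{\cR_{a+1}}$ is at most $e^{2K}(r_a-r_{a+1})/r_a$. Hence $\|v(\cR_a)-v(\cR_{a+1})\|\lesssim B^2\log(r_a/r_{a+1})$. With~\eqref{eq:cov}, the remaining indices satisfy
\[
\|v_k-\hat v_k\|\lesssim B^2\Bigl\{\frac L{\pi(d-u_k)}\Bigr\}^{1/2}
+B^2\sum_{a_k\wedge a_k'\le a<a_k\vee a_k'}\log\frac{r_a}{r_{a+1}} .
\]
The $u_k$ are at least one apart, so the first terms sum to $O(B^2N)$. By~\eqref{eq:index}, a given $a$ appears in the second term for $O(N)$ values of $k$. The logarithms telescope, so these terms sum to $O\{B^2N\log(n/N)\}=O(n\pi\ell)$. This proves the third bound.
\end{proof}

We now combine the three lemmas. With probability at least $1-n^{-3}$, the bounds of Lemma~\ref{lem:split} hold and $|\zeta|\le5L$. Work on this event, and let $1/n\le\alpha\le1-1/n$.

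The covariance $\hat V=\sum_k\hat v_k$ of $G_{>0}$ satisfies $\|\hat V-V\|\lesssim n\pi\ell$. Lemma~\ref{lem:gauss} and~\eqref{eq:units} give $|\tau_0-q_\alpha(V)|\lesssim\eps_n$.

By~\eqref{eq:rec}, $\tau_k$ and $\tau_{k-1}$ are quantiles of the same order of $F_{A+\xi_k^*}$ and $F_{A+G_k}$, with $A=S_{k-1}+G_{>k}$. Lemma~\ref{lem:swap} with $a=2B$ and the triangle inequality give
\[
|\tau_n-\tau_0|\lesssim b\sum_k\|v_k-\hat v_k\|+b^2B\sum_k\|v_k\|\lesssim bn\pi\ell=\eps_n .
\]
Next, $|f(S_n)+\zeta/b-(1-\pi)\|U\||\lesssim\eps_n$ by~\eqref{eq:soft} and Lemma~\ref{lem:split}. Substitution in~\eqref{eq:qhat} yields $\hat q_\alpha(\bbeta)=q_\alpha(V)/(1-\pi)+O(\eps_n)$. Finally, the union bound gives
\[
\pi q_\alpha(V)\le\pi\{2\|V\|\log(2p/\alpha)\}^{1/2}\lesssim\pi(n\ell L)^{1/2}\le\eps_n ,
\]
which proves~\eqref{eq:close}. \qed

\section{Proofs of the propositions}\label{app:2}
We use two more facts about $G\sim\cN(\bz,V)$. By \citet{Anderson1955}, $\|G\|$ increases stochastically with $V$ in the positive semidefinite order $\preceq$. By Nazarov's inequality \citep{CCK2017}, for $t\in\mathbb R$ and $\epsilon>0$,
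\begin{equation}\label{eq:naz}
\pr(t\le\|G\|\le t+\epsilon)\le\epsilon\,\{(2\log2p)^{1/2}+2\}/\min_jV_{jj}^{1/2}.
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:range}}
Let $k=\lfloor\gamma n\rfloor$. The columns of $X$ are all the sign vectors on the first $k$ subjects, extended by zeros. These $k$ subjects are censored at a common time at which the event probability is $1/25$, and the others at time zero. Then $d/k\to1/25$ in probability, and $\|U(\bz)\|\le2d\le0.09k$ with probability tending to one.

Every risk set at an event has at most $k$ members and contains the set $A$ of the $k-d$ survivors. With $\bar\bx$ the mean of the $\bx_i$ over $A$, it follows that
\[
V(\bz)\succeq\frac dk\sum_{i\in A}(\bx_i-\bar\bx)(\bx_i-\bar\bx)^\T .
\]
The right-hand side is the covariance of $(d/k)^{1/2}\sum_{i\in A}(g_i-\bar g)\bx_i$, where the $g_i$ are independent standard normal variables with average $\bar g$. The sup-norm of this vector is $(d/k)^{1/2}\sum_{i\in A}|g_i-\bar g|$.

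Since $(1/5)(24/25)E|g_1|>0.15$, Anderson's inequality and the law of large numbers give $q_\alpha\{V(\bz)\}\ge0.15k$ with probability tending to one. Therefore $q_\alpha\{V(\bz)\}-\hat q\ge0.06k$ with probability at least $\alpha-o(1)$. The result follows from $(\gamma nL)^{1/2}\sim k(\log2)^{1/2}$. \qed

\subsection*{Proof of Proposition~\ref{prop:oracle}}
Write $W=\|U(\bbeta^*)\|$, $V=V(\bbeta^*)$ and $\hat q_\alpha=\hat q_\alpha(\bbeta^*)$.

\begin{lemma}\label{lem:V0}
There is a non-random covariance matrix $V_0$ with $\|V_0\|\le n^2$ such that $\|V-V_0\|\lesssim n\pi\ell$ with probability at least $1-2n^{-4}$. Any such matrix has the following properties, where $G_0\sim\cN(\bz,V_0)$.
\begin{enumerate}
\item[\rm(a)] With probability at least $1-3n^{-3}$, $|\hat q_\alpha-q_\alpha(V_0)|\le c\eps_n$ for all $\alpha\in[1/n,1-1/n]$.
\item[\rm(b)] $|q_\alpha^\vartheta-q_\alpha(V_0)|\lesssim\eps_n$ for all $\alpha\in[2/n,1-2/n]$.
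\item[\rm(c)] For all $t$,
\[
\pr(\|G_0\|>t+c\eps_n)-2/n\le\pr(W>t)\le\pr(\|G_0\|>t-c\eps_n)+2/n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Fubini's theorem, there is a fixed value of $\cP$ for which the bounds of Lemma~\ref{lem:split} hold with probability at least $1-n^{-4}$ over the data. For this split, $\hat V$ and $\sum_kv_k$ are independent. By Fubini's theorem again, some value $V_0$ of $\hat V$ satisfies $\|\sum_kv_k-V_0\|\lesssim n\pi\ell$ with probability at least $1-n^{-4}$. The bound on $\|\sum_kv_k-V\|$ now gives the first claim, since $V$ does not depend on the split.

Property~(a) follows from~\eqref{eq:close} and Lemma~\ref{lem:gauss}. Together with~\eqref{eq:exact}, it gives, for $\alpha\in[1/n,1-1/n]$,
\begin{align*}
\pr\{W>q_\alpha(V_0)+c\eps_n\}&\le\alpha+3n^{-3},\\
\pr\{W>q_\alpha(V_0)-c\eps_n\}&\ge\alpha-3n^{-3}.
\end{align*}
Property~(c) follows by monotonicity, the levels outside this range costing at most $1/n$. The same inequalities place $q_\alpha^\vartheta$ between $q_{\alpha+6n^{-3}}(V_0)-c\eps_n$ and $q_{\alpha-3n^{-3}}(V_0)+c\eps_n$, and~\eqref{eq:iso} gives~(b).
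\end{proof}

Part~(i) is immediate from (a) and (b).

For part~(ii), note that $\rho_n=\eps_n(L/n)^{1/2}\ge\max(\pi\ell,1/n)$. We may assume that $\rho_n$ is small in terms of $K$ and $\sigma$, and then every diagonal entry of $V_0$ is at least $\sigma^2n/2$. On the event in~(a), the two decisions can differ only if $|W-q_\alpha(V_0)|\lesssim\eps_n$. By~(c) and~\eqref{eq:naz}, this has probability at most $c_{K,\sigma}\rho_n$.

For part~(iii), the pairs $(Y_i,\Delta_i)$ are exchangeable. Given their unordered collection, each $\cR_a$ is a simple random sample of size $r_a$. Apply the inequality of \citet{Hoeffding1963} for sampling without replacement to its first and second moments. With probability at least $1-n^{-4}$, we obtain $\|v(\cR_a)-\Sigma_X\|\lesssim B^2(L/r_a)^{1/2}$ for all $a$. Summing gives $\|V-d\Sigma_X\|\lesssim B^2(nL)^{1/2}\le n\pi$. The claim follows from~\eqref{eq:close} and Lemma~\ref{lem:gauss}. \qed

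\subsection*{Proof of Proposition~\ref{prop:sqrt}}
Let $p_0=\pr(\Delta=1)$ and $W'=\|U(\bz)\|/(np_0)^{1/2}$. Lemmas~1 and~2 of \citet{vanCutsem2025} state that the Kolmogorov distance between $W'$ and $\|Z\|$ tends to zero, and that $l_n(\bz)=p_0(\log n-1+\kappa)+o_{\pr}(1)$. With $q=q_\alpha(\Sigma_X)$, the second statement gives
\[
\alpha_n^{\rm sq}=\pr\Bigl[\frac{W'^2}2>\frac{q^2}2+\frac{q^2}{2\log n}\{\kappa+o_{\pr}(1)\}\Bigr].
\]
The correlation condition allows us to choose $b$ with $b\|\Sigma_X-I\|+\log(2p)/b=o\{(\log p)^{-1/2}\}$. By Lemma~\ref{lem:swap}(a) and~\eqref{eq:soft}, $\|Z\|$ can be coupled with the largest absolute value of $p$ independent standard normal variables, with error $o_{\pr}\{(\log p)^{-1/2}\}$.

Hence, for some $c_p\sim\log p$, both $\|Z\|^2/2-c_p$ and $W'^2/2-c_p$ converge to the Gumbel law $\exp(-e^{-x})$. It follows that $q^2/2-c_p\to x_\alpha$, where $\exp(-e^{-x_\alpha})=1-\alpha$, and that $q^2/(2\log n)\to\gamma$. Thus $\alpha_n^{\rm sq}\to1-\exp(-e^{-x_\alpha-\gamma\kappa})$, which is part~(i).

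For part~(ii), let $n'=2\lfloor n/4\rfloor$ subjects have $x_i=\pm(n/n')^{1/2}$ in equal numbers, with a law of $(T,C)$ as in part~(i). The others have $x_i=0$ and are censored at time zero. The same two lemmas, applied to the $n'$ subjects, show that $|U(0)|/(np_0)^{1/2}$ converges in law to $|Z|$, and that $nl_n(0)/(n'p_0\log n)\to1$ in probability. Since $n/n'\to2$, the normalized statistic converges in law to $2^{1/2}|Z|$. \qed

\subsection*{Proof of Proposition~\ref{prop:alt}}
Bounds on random quantities in this proof hold with probability tending to one. By assumption~\ref{as3}, $n^{o(1)}\pi\to0$ and $n^{o(1)}\rho_n\to0$; also $Bn^{-1/2}\le\pi$. Take $V_0$ from Lemma~\ref{lem:V0}. For large $n$, $\|V_0\|\le n^{1+o(1)}$, and the diagonal entries of $V_0$ and the eigenvalues of $V_{0,\cS\cS}$ are at least $\sigma^2n/2$.

If $\|X(\bbeta-\bbeta^*)\|\le t\le1$, the masses of every $P_R$ change by a factor of at most $e^{2t}$. Hence
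\[
e^{-2t}V(\bbeta^*)\preceq V(\bbeta)\preceq e^{2t}V(\bbeta^*),\qquad\|V(\bbeta)-V(\bbeta^*)\|\lesssim tn\ell .
\]
The conditional law found in the proof of Theorem~\ref{thm:main}(ii), used with an empty pilot, shows that $E\{U_j(\bbeta^*)^2\}=E\{V_{jj}(\bbeta^*)\}\lesssim n\ell$. Thus $\|U_\cS(\bbeta^*)\|_2\le n^{1/2+o(1)}$. By local strong convexity, $\tilde\bbeta$ exists and $\|\tilde\bbeta-\bbeta^*\|_1\le n^{-1/2+o(1)}$.

On the segment from $\bbeta^*$ to $\tilde\bbeta$ we may take $t=n^{o(1)}\pi$, so that $\|V(\bbeta)-V_0\|\le n^{1+o(1)}\pi$ there. Integrating along the segment gives
\begin{equation}\label{eq:lin}
\|U(\tilde\bbeta)-U(\bbeta^*)+V_0(\tilde\bbeta-\bbeta^*)\|\le n^{1/2+o(1)}\pi\le n^{o(1)}\eps_n .
\end{equation}
Define the matrix $Q$ by $Qz=z-V_{0,\cdot\cS}V_{0,\cS\cS}^{-1}z_\cS$. The $\ell_1$-norms of its rows are bounded by some $\chi_n=n^{o(1)}$. It fixes $U(\tilde\bbeta)$, whose coordinates in $\cS$ vanish, and it annihilates $V_0(\tilde\bbeta-\bbeta^*)$. By~\eqref{eq:lin},
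\[
\|U(\tilde\bbeta)-QU(\bbeta^*)\|\le n^{o(1)}\eps_n .
\]

The vector $QU(\bbeta^*)/\chi_n$ is the score built from the covariates $Q\bx_i/\chi_n$ and the original weights $w_i$. These covariates satisfy assumption~\ref{as2}. The proofs of Theorem~\ref{thm:main} and Lemma~\ref{lem:V0} use the coefficient vector only through the weights, so Lemma~\ref{lem:V0}(c) applies with the matrix $QV_0Q^\T/\chi_n^2$. Since $QV_0Q^\T\preceq V_0$, Anderson's inequality gives
\[
\pr\{\|QU(\bbeta^*)\|>t\}\le\pr(\|G_0\|>t-c\chi_n\eps_n)+2/n\qquad(t\in\mathbb R).
\]
As $\tilde\bbeta$ is a function of the data alone and $\|X\tilde\bbeta\|\le K+1$, \eqref{eq:close} applies to it conditionally on the data. With Lemma~\ref{lem:gauss}, this gives $|\hat q_\alpha(\tilde\bbeta)-q_\alpha(V_0)|\le n^{o(1)}\eps_n$. Combining these bounds with~\eqref{eq:naz},
\begin{align*}
\pr\{\|U(\tilde\bbeta)\|\ge\hat q_\alpha(\tilde\bbeta)\}
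&\le\pr\{\|G_0\|>q_\alpha(V_0)-n^{o(1)}\eps_n\}+o(1)\\
&\le\alpha+n^{o(1)}\rho_n+o(1),
\end{align*}
which proves the first claim.

For the second, the level $\hat\lambda=\hat q_\alpha(\tilde\bbeta)/n$ is at most $n^{o(1)}(L/n)^{1/2}$. The coordinates of $\tilde\bbeta$ in $\cS$ therefore lie in the interior of the region where the SCAD penalty is constant. Near $\tilde\bbeta$, the penalty increases by $\hat\lambda\|\bbeta_{\cS^c}\|_1$, whereas by convexity $l_n$ decreases by at most $n^{-1}\|U(\tilde\bbeta)\|\,\|\bbeta_{\cS^c}\|_1$. The first claim concludes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{Anderson1955}
T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.

\bibitem[Belloni et~al.(2011)]{Belloni2011}
A.~Belloni, V.~Chernozhukov, and L.~Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98:791--806, 2011.

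\bibitem[Borell(1975)]{Borell1975}
C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216, 1975.

\bibitem[Bradic et~al.(2011)]{Bradic2011}
J.~Bradic, J.~Fan, and J.~Jiang. Regularization for Cox's proportional hazards model with NP-dimensionality. \emph{Ann. Statist.}, 39:3092--3120, 2011.

\bibitem[Brannath et~al.(2002)]{Brannath2002}
W.~Brannath, M.~Posch, and P.~Bauer. Recursive combination tests. \emph{J. Amer. Statist. Assoc.}, 97:236--244, 2002.

\bibitem[Chernozhukov et~al.(2013)]{CCK2013}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41:2786--2819, 2013.

\bibitem[Chernozhukov et~al.(2017)]{CCK2017}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.

\bibitem[Chernozhukov et~al.(2026)]{CCKK2026}
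V.~Chernozhukov, D.~Chetverikov, K.~Kato, and Y.~Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

\bibitem[Cox(1972)]{Cox1972}
D.~R. Cox. Regression models and life-tables. \emph{J. R. Statist. Soc. B}, 34:187--220, 1972.

\bibitem[Fan and Li(2001)]{FanLi2001}
J.~Fan and R.~Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 96:1348--1360, 2001.

\bibitem[Giacobino et~al.(2017)]{Giacobino2017}
C.~Giacobino, S.~Sardy, J.~Diaz-Rodriguez, and N.~Hengartner. Quantile universal threshold. \emph{Electron. J. Statist.}, 11:4701--4722, 2017.

\bibitem[Heinze et~al.(2003)]{Heinze2003}
G.~Heinze, M.~Gnant, and M.~Schemper. Exact log-rank tests for unequal follow-up. \emph{Biometrics}, 59:1151--1157, 2003.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

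\bibitem[Lederer and Vogt(2021)]{LedererVogt2021}
J.~Lederer and M.~Vogt. Estimating the lasso's effective noise. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem[Martinez-Taboada and Ramdas(2026)]{MartinezRamdas2026}
D.~Martinez-Taboada and A.~Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694, 2026.

\bibitem[McFadden(1989)]{McFadden1989}
D.~McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. \emph{Econometrica}, 57:995--1026, 1989.

\bibitem[M\"uller and Sch\"afer(2004)]{MullerSchafer2004}
H.-H. M\"uller and H.~Sch\"afer. A general statistical principle for changing a design any time during the course of a trial. \emph{Statist. Med.}, 23:2497--2508, 2004.

\bibitem[Neuhaus(1993)]{Neuhaus1993}
G.~Neuhaus. Conditional rank tests for the two-sample problem under random censorship. \emph{Ann. Statist.}, 21:1760--1779, 1993.

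\bibitem[Sabourin et~al.(2015)]{Sabourin2015}
J.~A. Sabourin, W.~Valdar, and A.~B. Nobel. A permutation approach for selecting the penalty parameter in penalized model selection. \emph{Biometrics}, 71:1185--1194, 2015.

\bibitem[Sardy et~al.(2026)]{Sardy2026}
S.~Sardy, M.~van Cutsem, and S.~van de Geer. The pivotal information criterion. arXiv:2603.04172, 2026.

\bibitem[Shafer and Vovk(2001)]{ShaferVovk2001}
G.~Shafer and V.~Vovk. \emph{Probability and Finance: It's Only a Game!} Wiley, 2001.

\bibitem[Su and Sun(2026)]{SuSun2026}
Z.-Y. Su and X.~Sun. Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929, 2026.

\bibitem[ter Schure et~al.(2024)]{terSchure2024}
J.~ter Schure, M.~F. P\'erez-Ortiz, A.~Ly, and P.~D. Gr\"unwald. The anytime-valid logrank test: error control under continuous monitoring with unlimited horizon. \emph{New England J. Statist. Data Sci.}, 2:190--214, 2024.

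\bibitem[Tibshirani(1997)]{Tibshirani1997}
R.~Tibshirani. The lasso method for variable selection in the Cox model. \emph{Statist. Med.}, 16:385--395, 1997.

\bibitem[van Cutsem and Sardy(2025)]{vanCutsem2025}
M.~van Cutsem and S.~Sardy. Survival of the fittest Cox model: Pivotal variable selection for time-to-event data. arXiv:2510.19374, 2025.

\end{thebibliography}
\end{document}
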